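# Incremental Stability of Higher-Order Replicator Dynamics in Time-Varying Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** Learning dynamics formed by a passive filter and the softmax mapping are known to be incrementally stable in symmetric strictly contractive matrix games, which arise from congestion games with fixed affine latencies. We ask when such dynamics forget their initial condition under all increasing, nonlinear, time-varying latencies. The answer depends on an influence number κ, determined by which strategies use which resources. If κ ≤ 1, all solutions merge and entrain to periodic conditions, for a class of filters that includes standard, exponential, and anticipatory replicator dynamics. If κ > 1, arbitrarily many periodic regimes can coexist. A network has κ ≤ 1 exactly when it is a series of nearly parallel blocks, and a matroid exactly when it is Rayleigh. In every other network or matroid, periodic demand alone can produce chaos. We also characterize the filters with an integrator for which the positive result holds. Passivity is not enough.

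**Index Terms—** Replicator dynamics, incremental stability, entrainment, congestion games.

## I. Introduction

Congestion games describe a large population whose members choose sets of resources, such as routes in a network, and pay a latency that grows with the load on each resource. With fixed latencies, replicator dynamics (RD) leads the population to equilibrium [1], [2]. Demand, tolls, and capacities change over time, however, and then there is no equilibrium to reach. The natural substitute is incremental stability: long-run behavior should depend on the conditions that the population faces, but not on where it started. Under periodic conditions, this leads to entrainment to a single periodic regime [3].

Passivity has become a standard tool for analyzing the loop between a learning rule and a game [4], [5]. Abdelraouf, Gupta, and Shamma [6] proved that a passive filter followed by softmax is incrementally stable in symmetric strictly contractive matrix games, and illustrated this on a congestion network with affine latencies. They later showed that passivity of the auxiliary filter is necessary for local stability across all contractive games [7]. The metric in [6] is built from the constant payoff matrix, so it is unavailable when latency slopes vary.

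In related work, RD in periodic zero-sum games was studied in [8]. Chaos in congestion games was found in [9], [10], where it is caused by large steps in discrete time. Nearly parallel networks were introduced by Milchtaich [11] for a static question, uniqueness of equilibrium with heterogeneous users. Here time is continuous, users are identical, and each frozen game has a unique equilibrium load.

This paper asks which congestion structures keep the dynamics incrementally stable for all time-varying latencies. To our knowledge, this question has not been studied. There are three contributions. First, we give a necessary and sufficient condition, κ ≤ 1, for arbitrary strategy sets (Theorems 1 and 2). Second, we identify the filters with an integrator for which this condition suffices (Theorem 3). Third, we evaluate the condition for networks and matroids, where the alternative to entrainment is chaos under periodic demand (Theorem 4).

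## II. Notations

The unit vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. The softmax mapping is $\sigma(z)_i=e^{z_i}/\sum_j e^{z_j}$, with Jacobian $\nabla\sigma=\operatorname{diag}(\sigma)-\sigma\sigma^\top$. A scalar function has *slopes in* $[\mu,L]$ if all its difference quotients lie in that interval. The prefix $\Delta$ denotes the difference between two solutions, and $*$ denotes convolution on $[0,t]$.

## III. Preliminaries

### A. Time-varying congestion games

A *congestion structure* is a set $\mathcal B\subset\{0,1\}^m$ of $n\ge2$ strategies, where $b_i=1$ means that strategy $b$ uses resource $i$. Let $B$ be the $m\times n$ matrix with these columns. A population state $x$ produces loads $f=Bx$ and payoffs $p=-B^\top\ell(t,f)$, where $\ell(t,f)_i=\ell_i(t,f_i)$.

**Definition 1 (Environment).** An environment is a family of bounded functions $\ell_i:\mathbb R_+\times[0,1]\to\mathbb R$, measurable in $t$, whose slopes in the load lie in some interval $[\mu,L]$ with $\mu>0$. It is *switching* if it is periodic and piecewise constant in $t$.

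### B. Higher-order replicator dynamics

As in [6], payoffs pass through a filter $g(s)I_n$ and then through $\sigma$. We assume the following throughout.

**Assumption 1.** The filter $g$ is real rational, with relative degree one and positive high-frequency gain. Its zeros and poles lie in the open left half-plane, except possibly for a simple pole at the origin.

This covers RD ($g=1/s$), exponential RD ($g=1/(s+1)$), and $g=1/s+h$ for every stable, strictly proper $h$ with $\operatorname{Re}h(j\omega)>0$ for all $\omega$. Absorbing the gain into the latencies, write
$$
\frac1{g(s)}=s+a-C_0(sI-A_0)^{-1}B_0,\qquad k(t)=C_0e^{A_0t}B_0,
$$
with a minimal realization, so that $A_0$ is Hurwitz. Since $g$ is scalar, it commutes with $B^\top$. In terms of resource scores $y\in\mathbb R^m$, the closed loop is
$$
\begin{aligned}
\dot y&=-\ell(t,f(y))-ay+(C_0\otimes I_m)w,\\
\dot w&=(A_0\otimes I_m)w+(B_0\otimes I_m)y,\\
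x&=\sigma(B^\top y),\qquad f(y)=Bx.
\end{aligned}\tag{1}
$$
Thus initial strategy scores are additive over resources. This is no restriction if the strategies are affinely independent. Otherwise some restriction is needed, because RD conserves the component of the score orthogonal to the range of $B^\top$.

Let $\mathcal T=\operatorname{span}\{b-b':b,b'\in\mathcal B\}$ and $V=\mathbb R^m/\mathcal T^\perp$. The Jacobian $Q(y)=\nabla f(y)$ is the covariance matrix of a strategy drawn from $x$, and its kernel is $\mathcal T^\perp$. Hence $x$ and $f$ are injective functions of $y\in V$. System (1) is well defined modulo $\mathcal T^\perp$, and periodic solutions are understood in this quotient.

**Definition 2 (Merging and chaos).** The dynamics *merge* on $\mathcal B$ if $\Delta x(t)\to0$ for every environment and every two solutions. A $T$-periodic environment is *chaotic* if there are disjoint compact sets $F_+,F_-$ with the following property. For every sign sequence $(s_r)_{r\ge0}$, some solution has $f(rT)\in F_{s_r}$ for all $r$, and it can be chosen periodic when the sequence is periodic.

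### C. The influence number and the exchange graph

*Flipping* resource $i$ replaces $b_i$ by $1-b_i$, $y_i$ by $-y_i$, and $\ell_i(t,\xi)$ by $-\ell_i(t,1-\xi)$. It leaves $x$ unchanged. Constant rows of $B$ can be deleted. Equal rows can be combined by adding their scores and latencies, and every latency of the combined resource arises in this way. We therefore assume that $B$ is *reduced*: no row is constant, and no two rows are equal or complementary.

**Definition 3 (Influence number).** Let
$$
d^i(y)=\frac{Q(y)e_i}{Q_{ii}(y)}=\mathbb E[b\mid b_i=1]-\mathbb E[b\mid b_i=0],
\qquad
\kappa=\sup_{y,\,i}\ \sum_{j\ne i}|d^i_j(y)|.
$$

These vectors form the influence matrix used in the theory of spectral independence [12]. The condition $\kappa\le1$ says that every $Q(y)$ is diagonally dominant. Let $\mathcal D_i\subset\mathcal T$ be the closure of $\{d^i(y):y\in\mathbb R^m\}$. Each $d\in\mathcal D_i$ has $d_i=1$.

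An *edge direction* is a difference of adjacent vertices of $P=\operatorname{conv}\mathcal B$. The *exchange graph* $G$ joins resources $i\ne j$ if some edge direction is nonzero at both.

**Lemma 1.**
1. Every edge direction $d$ with $d_i=1$ belongs to $\mathcal D_i$.
2. $P$ is the product of its projections onto the components of $G$.
3. If every edge direction has at most two nonzero entries, then the neighbors of each vertex of $G$ induce a connected subgraph.

*Proof.* For 1), let $u$ expose the edge. Then $d^i(tu)\to d$ as $t\to\infty$.

For a face $F$, let $h_F(u)=\max_{b\in F}u^\top b$. Across each wall between its linear pieces, the gradient jumps by an edge direction $d$ normal to the wall. Its distributional Hessian is therefore a sum of measures multiplied by matrices $dd^\top$. Thus $\partial_i\partial_jh_F=0$ for distinct nonadjacent $i,j$. In particular, $h_P$ is a sum over the components of $G$, which proves 2).

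For 3), let $F_1,F_0$ be the faces $b_i=1$ and $b_i=0$, and put $\theta=h_{F_1}-h_{F_0}$. At a generic $u$, each face has a unique maximizer, and adjusting $u_i$ until the two tie exposes an edge. Every edge between $F_1$ and $F_0$ arises in this way. So the gradients of $\theta$ are exactly the edge directions with $d_i=1$, and $\theta-u_i$ depends on exactly the coordinates adjacent to $i$.

Suppose these coordinates split into nonempty sets $J,J'$ with no edge between them. Then $\theta-u_i=\theta_J(u_J)+\theta_{J'}(u_{J'})$, with both terms nonconstant. On some open set, $\nabla\theta$ has at least three nonzero entries, a contradiction. ∎

We call the projections in 2) the *factors* of $\mathcal B$. They are independent under $x$. Hence (1) decouples over the factors, and $\kappa$ is the largest of their influence numbers.

## IV. Incremental Stability When κ ≤ 1

We consider filters whose reciprocal satisfies a condition of Zames–Falb type [13]:
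$$
\int_0^\infty|k(t)|\,dt\le a.\tag{2}
$$
Every $g=\sum_r\gamma_r/(s+\lambda_r)$ with $\gamma_r>0$ and $\lambda_r\ge0$ satisfies (2). Indeed, its zeros interlace its poles and $g'<0$ at each zero, so $k\ge0$. Also, $a-\int k=1/g(0)\ge0$. This class contains RD, exponential RD, and anticipatory RD, $g=1/s+\gamma/(s+\lambda)$.

The proof below adapts the sorted, geometrically weighted sums that Hendrickx and Tsitsiklis [14] used for consensus systems.

**Theorem 1.** Suppose that $\kappa\le1$ and (2) holds. There is a constant $M=M(g,m,\mu,L)$ such that any two solutions of (1) satisfy
$$
\sup_{t\ge0}\|(\Delta y,\Delta w)(t)\|+\int_0^\infty\|\Delta f\|_1\,dt\le M\|(\Delta y,\Delta w)(0)\|.\tag{3}
$$
The dynamics merge. In a $T$-periodic environment, the loads of all solutions converge to one $T$-periodic function.

*Proof.* Put $v=\Delta y$ and $q=\Delta f$. Then $q=\bar Qv$, where $\bar Q$ is the average of $Q$ along the segment between the two scores. Also, $\Delta\ell=Dq$ with $D$ diagonal and $\mu\le D_{ii}\le L$. Eliminating $\Delta w$ gives
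$$
\dot v=-Dq-av+k*v+E(t),
$$
where $E(t)$ decays exponentially and is linear in $\Delta w(0)$.

Let $\beta=\mu/(2L)$. Define the norm $N(v)=\sum_i\beta^{i-1}|v|_{(i)}$, where the absolute values are sorted in decreasing order. At a fixed time, relabel so that $|v_1|\ge\dots\ge|v_m|$, and choose signs with $s_iv_i=|v_i|$. The vector $\omega_i=\beta^{i-1}s_i$ satisfies $\omega^\top v=N(v)$, and $\omega^\top u\le N(u)$ for every $u$.

We claim that $\Theta_r=\sum_{i\le r}s_iq_i\ge0$ for each $r$. Write $\Theta_r=\bar s^\top\bar Qv$ with $\bar s=(s_1,\dots,s_r,0,\dots,0)$. By diagonal dominance, $\bar Q$ is a nonnegative combination of matrices $dd^\top$ with $d=e_i$ or $d=e_i\pm e_j$, $i<j$. For each such $d$, both $s_id^\top v$ and $s_id^\top\bar s$ are nonnegative. This proves the claim.

Set $c_i=\beta^{i-1}D_{ii}$ and $c_{m+1}=0$, so that $c_r-c_{r+1}\ge\beta^{m-1}\mu/2$. Since $|q_r|\le\Theta_r+\Theta_{r-1}$, summation by parts gives
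$$
\omega^\top Dq=\sum_r(c_r-c_{r+1})\Theta_r\ge c\|q\|_1,\qquad c=\beta^{m-1}\mu/4.
$$
The function $N(v(\cdot))-\omega^\top v(\cdot)$ has a minimum at the chosen time. Hence, almost everywhere,
$$
\frac{d}{dt}N(v)=\omega^\top\dot v\le-c\|q\|_1-aN(v)+|k|*N(v)+N(E).
$$
Integrating and using (2), we obtain
$$
N(v(t))+c\int_0^t\|q\|_1\le N(v(0))+\int_0^\infty N(E).
$$
Since $A_0$ is Hurwitz, (3) follows.

The filter $sg(s)$ is stable and proper, and $\ell$ is bounded. So $\dot y$ is bounded and $f$ is Lipschitz in time. Barbalat's lemma gives $q\to0$. Because the logarithm has slope at least one on $(0,1]$,
$$
\|\Delta x\|^2\le\Delta x^\top\Delta\log x=v^\top q\to0.
$$

In a $T$-periodic environment, apply (3) to a solution and its shift by $T$. The functions $f(\cdot+rT)$ are then Cauchy in $L^1[0,T]$. They are uniformly Lipschitz, so they converge uniformly. The limit extends periodically, and it is common to all solutions because $\Delta f\to0$. ∎

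## V. Loss of Incremental Stability When κ > 1

We first show that an environment can perform simple operations on the scores. We then combine these operations to amplify differences between solutions. Throughout this section, states are taken modulo $\mathcal T^\perp$.

Call a continuous self-map $\Phi$ of the state space *realizable* if the following holds for every compact $K$, every $\eta>0$, and all sufficiently small $\varepsilon>0$. Some piecewise constant environment on a finite time interval has a flow map $\Pi$ with
$$
\|\varepsilon^{-1}\Pi(\varepsilon X)-\Phi(X)\|<\eta\qquad(X\in K).
$$
Compositions and locally uniform limits of realizable maps are realizable. Maps of $V$ are extended by the identity on $w$.

**Lemma 2.** The *free flow*, obtained by setting $\ell=0$ in (1), is realizable. So is
$$
y\mapsto y-\phi(d^\top y)\,e_i\tag{4}
$$
whenever $d\in\mathcal D_i$ and $\phi$ has slopes in $[0,1]$.

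*Proof.* It suffices to use nondecreasing Lipschitz latencies that are piecewise continuous in time. Once $\varepsilon$ is fixed, we can sample them in time and add $\mu\xi$ with small $\mu>0$, changing the flow arbitrarily little. The free flow is linear, so the first claim follows.

For (4), taking limits allows us to assume that $d=d^i(\bar y)$ and that $\phi$ has slopes in $[0,1-\delta]$ with $\delta>0$. For $0\le t\le1$, the function $\phi_t=\phi\circ(\mathrm{id}-t\phi)^{-1}$ is nondecreasing and $1/\delta$-Lipschitz. Since $d_i=1$, the time-one map of $\dot v=-\phi_t(d^\top v)e_i$ is (4).

Consider first $\dot y=-\ell$, with three stages of unit length. The first uses $\ell=-\bar y$ and the third uses $\ell=\bar y$. In the second, the only nonzero latency is
$$
\ell_i(t,\xi)=\varepsilon\,\phi_t\!\left(\frac{\xi-f_i(\bar y)}{\varepsilon Q_{ii}(\bar y)}\right).
$$
During this stage, $v=(y-\bar y)/\varepsilon$ satisfies $\dot v=-\phi_t(d^\top v+O(\varepsilon))e_i$, uniformly on compact sets. Gronwall's inequality gives the approximation.

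For (1), fix $\varepsilon$ and replace $\ell(t,\xi)$ by $\Lambda\ell(\Lambda t,\xi)$. The three stages now last $3/\Lambda$, and the remaining terms of (1) contribute $O(1/\Lambda)$. ∎

Let $\mathcal S$ be the set of finite products of the matrices
$$
I-\lambda e_id^\top,\qquad d\in\mathcal D_i,\quad0\le\lambda\le1.
$$
Similar products appear in the structural analysis of reaction networks [15]. Elements of $\mathcal S$ act on $V$ and are realizable. Their transposes act on the dual space $\mathcal T$. We call the transposed step $\zeta\mapsto\zeta-\zeta_id$ the *move* $(i,d)$.

Two types of factor will give chaos:

- **Type (a):** some edge direction has at least three nonzero entries. By Lemma 1, this forces $\kappa\ge2$.
- **Type (b):** $\kappa>1$, and all edge directions have the form $e_i-e_j$.

**Lemma 3.** If $G$ is connected and $\kappa>1$, then $\mathcal S$ is unbounded on $V$. For types (a) and (b), some element of $\mathcal S$ has a simple negative eigenvalue on $V$ whose modulus exceeds that of all the others.

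*Proof. Case 1: type (a).* Let $[b,b']$ be an edge whose direction has support $J$, with $|J|\ge3$. Flip resources so that $b=0$ and $b'=1$ on $J$.

For distinct $i,j\in J$, the difference of coordinates $i$ and $j$ vanishes on this edge but not on all of $P$, because $B$ is reduced. The two-dimensional faces through an edge affinely span $P$, so the difference is nonzero on one of them. A two-dimensional 0/1 polytope is a triangle or a parallelogram. In a parallelogram, the opposite side would also run from $0$ to $1$ on $J$, and the difference would vanish. The face is therefore a triangle.

Apply this once to obtain a triangle $bb'c$, and label three elements of $J$ so that $c_1\ne c_2=c_3$. Apply it again to coordinates $2$ and $3$. After possibly exchanging these two labels, we obtain a triangle $bb'c'$ with $c'_1=c'_2\ne c'_3$.

The sides of these triangles include edge directions whose first three coordinates are
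$$
d_A=(1,0,0),\quad d_B=(0,1,1),\quad d_C=(1,1,0),\quad d_D=d_A+d_B=(1,1,1).
$$
They span a three-dimensional space $\mathcal T_0$, on which the first three entries serve as coordinates. The following moves preserve $\mathcal T_0$:
$$
\begin{aligned}
(0,1,0)&\xrightarrow{2,d_C}(-1,0,0)\xrightarrow{1,d_D}(0,1,1)\xrightarrow{2,d_C}(-1,0,1)\xrightarrow{1,d_A}(0,0,1)\\
&\xrightarrow{3,d_B}(0,-1,0)\xrightarrow{2,d_D}(1,0,1)\xrightarrow{1,d_C}(0,-1,1)\xrightarrow{3,d_B}(0,-2,0).
\end{aligned}
$$
The last two moves annihilate coordinates $1$ and $3$ of any vector. So the product has eigenvalues $-2,0,0$ on $\mathcal T_0$, and it is the identity on $\mathcal T/\mathcal T_0$. Both claims follow.

*Case 2: all edge directions have at most two nonzero entries.* Since $\kappa>1$, we have $m\ge3$. By Lemma 1, $G$ has no cut vertex and contains a triangle. If $m\ge4$, it therefore has a vertex of degree at least three.

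Let the moves act on all of $\mathbb R^m$, and regard the nonzero entries of a vector as tokens on $G$. An edge direction $e_i-se_j$ gives the edge $ij$ the sign $s$. If both signs occur, we count two parallel edges. The corresponding moves carry a token across the edge in either direction, multiply it by $s$, and add it to any token already there.

A vector with a zero entry can be reduced to at most two tokens without changing its $\ell_1$ norm. Indeed, suppose it has between $3$ and $m-1$ tokens. On a connected graph, sliding tokens to empty neighbors connects any two occupied sets of the same size. We can thus place three tokens next to one empty vertex. Two of them would arrive there with the same sign. Merge those two and repeat.

Choose $i$ and $d\in\mathcal D_i$ such that $c=e_i-d$ has $\|c\|_1=1+\eta>1$. The move $(i,d)$ empties vertex $i$ and replaces its token $\alpha$ by $\alpha c$. Start from $e_i$. In each round, apply this move, reduce to at most two tokens, and prepare for the next round as follows.

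- Suppose some cycle has negative sign product. By Menger's theorem, any two vertices can be linked to it by disjoint paths, so they are joined by simple paths of both signs. Two tokens can therefore be merged without cancellation. Bring the resulting token to $i$.
- Otherwise, flips make every edge positive [16], so tokens of equal sign merge without cancellation. If the nonzero entries of $c$ share a sign, we again obtain one token at $i$. If they do not, two tokens $\alpha,\alpha'$ may remain, with $|\alpha|\ge|\alpha'|$. Place $\alpha$ at $i$, and place $\alpha'$ at a vertex $j$ with $\alpha c_j\alpha'>0$. This is possible because $G$ has no cut vertex.

Each round uses a bounded number of moves and multiplies the $\ell_1$ norm by at least $1+\eta/2$. We obtain moves $M_1,M_2,\dots$ for which $M_r\cdots M_1e_i$ grows exponentially. On the other hand,
$$
M_r\cdots M_1e_i-e_i=\sum_{q=1}^rM_r\cdots M_{q+1}(M_qe_i-e_i),
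$$
and the vectors $M_qe_i-e_i$ are bounded and lie in $\mathcal T$. If $\mathcal S^\top$ were bounded on $\mathcal T$, the growth would be at most linear. Hence $\mathcal S$ is unbounded.

For type (b), $\mathcal T=\mathbf 1^\perp$. Let $1,2,3$ be a triangle of $G$. Collecting all tokens except the one at vertex $1$ onto vertex $2$ sends $\zeta$ to $\zeta_1(e_1-e_2)$. Now exchange the two tokens through vertex $3$. The product has rank one and eigenvalue $-1$. ∎

**Lemma 4.** Let $G$ be connected and $\kappa>1$. There are $\nu\in V$ and $\zeta\in\mathcal T$, with $\zeta^\top\nu=1$, such that $y\mapsto\varphi(\zeta^\top y)\nu$ is realizable for $\varphi(u)=u-\delta\sin u$ and some $\delta\in(0,1)$. For types (a) and (b), it is realizable for every Lipschitz $\varphi$.

*Proof.* The maps $I-e_id^i(0)^\top$ are orthogonal projections for the inner product $Q(0)$ on $V$, with kernels $\operatorname{span}\{e_i\}$. Powers of a product of orthogonal projections converge to the projection onto the intersection of their ranges [17]. Choose a basis of $V$ among the $e_i$. Using the whole basis shows that $0\in\overline{\mathcal S}$. Omitting one element gives a rank-one projection $R=\nu\zeta^\top\in\overline{\mathcal S}$.

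The action of $\mathcal S$ is irreducible. Indeed, if an invariant subspace of $\mathcal T$ contains a vector with nonzero $i$th entry, it contains $\mathcal D_i$. By Lemma 1 and connectivity, it then contains all edge directions, which span $\mathcal T$. Consequently, $\mathcal S\nu$ spans $V$ and $\mathcal S^\top\zeta$ spans $\mathcal T$.

Let $\Sigma=\{\zeta^\top S\nu:S\in\mathcal S\}$. In bases chosen from these spanning sets, the matrix entries of every $S\in\mathcal S$ belong to $\Sigma$. So $\Sigma$ is unbounded by Lemma 3. Since $\zeta^\top SRS\nu=(\zeta^\top S\nu)^2$, we get $\sup\Sigma=\infty$. Also, $\inf\Sigma\le0$.

For types (a) and (b), take $S$ with dominant eigenvalue $\lambda_0<0$, and let $E=\lim S^r/\lambda_0^r$. Irreducibility gives $S_1,S_2\in\mathcal S$ with $\zeta^\top S_2ES_1\nu\ne0$. Then $\zeta^\top S_2S^rS_1\nu$ eventually alternates in sign, so $\inf\Sigma<0$.

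Now let $\inf\Sigma<\beta<\sup\Sigma$. We show that $\varphi(u)=\beta u+\psi(u)$ is attainable whenever $\psi$ has a small enough Lipschitz constant. Concatenate two products whose values lie on opposite sides of $\beta$, and let all their parameters $\lambda$ vary in $[0,1]$. The value $\zeta^\top S\nu$ is affine in each parameter and takes values on both sides of $\beta$.

Pass from a generic parameter point on one side to a generic point on the other, changing one coordinate at a time. No corner of this path has value $\beta$, so some segment crosses $\beta$ strictly. This gives a product $S''(I-\lambda e_id^\top)S'$ with value $\beta$ such that
$$
0<\lambda<1,\qquad\alpha_1=\zeta^\top S''e_i\ne0,\qquad\alpha_2=d^\top S'\nu\ne0.
$$
Replace the middle factor by (4) with $\phi(\xi)=\lambda\xi-\psi(\xi/\alpha_2)/\alpha_1$. Its slopes lie in $[0,1]$ when the Lipschitz constant of $\psi$ is small. Composing with $R$ on both sides gives $y\mapsto(\beta u+\psi(u))\nu$, where $u=\zeta^\top y$.

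Taking $\beta=1$ proves the first claim. For the second, take $\beta=0$ and $\psi=\varphi/\Lambda$, where $\Lambda=\zeta^\top S\nu\in\Sigma$ is large. Then compose with $RSR=\Lambda R$. ∎

**Theorem 2.** Let $\kappa>1$, and let $g$ be any filter satisfying Assumption 1.
1. For every $N$, some switching environment has at least $N$ periodic solutions with pairwise different loads. In particular, the dynamics do not merge.
2. If a factor has type (a) or (b), some switching environment is chaotic.

Hence, under (2), the dynamics merge if and only if $\kappa\le1$.

*Proof.* We work on the relevant factor. On the others, use $\ell_i(t,\xi)=\xi-f_i(0)$ and the zero solution.

Take $\varphi$ from Lemma 4, a compact interval $I$, and $\eta\in(0,1)$. Write the state as $(u,\omega)$, where $u=\zeta^\top y$ and $\omega=(y-Ry,w)$. Since $A_0$ is Hurwitz, there is a large ellipsoid $W$ on whose boundary $\dot w$ points strictly inward whenever $y$ is within distance one of $\varphi(I)\nu$. Let $\Omega$ be the product of the closed unit ball of $\ker R$ and $W$.

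Follow $y\mapsto\varphi(u)\nu$ by a short free flow. This barely changes $y$ and sends $W$ into its interior. By realizability, some switching environment has a rescaled period map of the form
$$
(u,\omega)\mapsto\big(\varphi(u)+E(u,\omega),\ \Gamma(u,\omega)\big),\qquad|E|\le\eta,\quad\Gamma\in\Omega,
$$
on $I\times\Omega$.

For 1), take $\varphi(u)=u-\delta\sin u$ and $\eta<\delta\sin1$. Each of the disjoint convex sets $[2\pi r-1,2\pi r+1]\times\Omega$, $1\le r\le N$, is mapped into itself. Brouwer's theorem gives a fixed point in each. Their loads differ because $f$ is injective on $V$.

For 2), take $\varphi(u)=9-6|u|$ and $I=[-2,2]$. Given a cyclic sign word $(s_r)$, consider the map
$$
u_r\leftarrow s_r\,\frac{9+E(u_r,\omega_r)-u_{r+1}}6,\qquad\omega_{r+1}\leftarrow\Gamma(u_r,\omega_r).
$$
It sends $\prod_r\big(s_r[1,2]\times\Omega\big)$ into itself. Its fixed points, which exist by Brouwer's theorem, are periodic orbits with the prescribed signs. Arbitrary sign sequences follow by compactness. Take $F_\pm$ to be the loads of the two sets $(\pm[1,2])\times\Omega$. ∎

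## VI. Necessity of the Filter Condition

If $g$ has a pole at the origin, as in payoff-based higher-order RD, then $a=\int k$. Condition (2) becomes $k\ge0$. We show that it is necessary even on parallel links, where $B=I_m$ and $Q=\nabla\sigma$ is diagonally dominant.

**Theorem 3.** Let $g$ have a pole at the origin. The dynamics merge on every structure with $\kappa\le1$ if and only if $k\ge0$. Otherwise, some parallel-link network has a switching environment with two distinct periodic solutions.

*Proof.* Sufficiency is Theorem 1. Suppose that $k<0$ on $[t_1,t_2]$, where $0<t_1<t_2$.

Measure the state $(y_i,w_i)$ of each link relative to that of link 1. Under the free flow, the links evolve independently. Each converges to a multiple of the rest point $X_*=(1,-A_0^{-1}B_0)$.

Since $e_i-e_j\in\mathcal D_i$, Lemma 2 lets us overwrite $y_i$ with $y_j$. Using $d=e_i-e_1$, it also lets us clip $y_i$ to $[-1,1]$. Alternate these operations with free steps whose length tends to zero. In the limit, link $i$ *follows* a freely evolving link $j$: its score equals $y_j$, clipped if desired, and $w_i$ is driven by that score. The resulting maps are realizable.

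Take a link at rest at $uX_*$. Hold its score at $0$ during $[-t_2,-t_1]$ and at $u$ during $[-t_1,0]$, and then release it. Its score for $t\ge0$ is $u\theta(t)$, where
$$
\theta(0)=1,\qquad\dot\theta(0)=-\int_{t_1}^{t_2}k>0.
$$
Hence $\theta\ge\Lambda>1$ on some interval $[t_0,t_0+\tau]$. Now perform the following steps, in which "bring to rest" denotes a limit of realizable maps.

1. Bring link 2 to rest freely. Its state is $uX_*$, where $u$ is a linear function of the initial state. By following links 1 and 2, bring link 3 to rest at $0$ and links $4,\dots,m$ to rest at $uX_*$.
2. For $r=4,\dots,m$, apply the pattern above to link $r$ by following links 1 and 2, and release it at time $r\tau$. Let link 3 follow the clipped score of link $r$ during $[t_0+r\tau,t_0+(r+1)\tau]$.
3. Bring link 3 to rest freely, say at $\varphi(u)X_*$. By following link 3, bring all links except link 1 to this state.

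If $\pm u\in[1/\Lambda,2]$, step 2 holds the score of link 3 at $\pm1$ for a time $(m-3)\tau$. So $\varphi(u)\to\pm1$ uniformly on these intervals as $m\to\infty$.

The composite map is $X\mapsto\varphi(u(X))\nu$, where $\nu=(0,X_*,\dots,X_*)$ and $u(\nu)=1$. For large $m$, it sends each of the two compact convex sets
$$
\{X:\ \pm u(X)\in[1/\Lambda,2],\ \|X-u(X)\nu\|\le1\}
$$
into its own interior. Realizability and Brouwer's theorem complete the proof. ∎

**Example 1.** The two higher-order filters simulated in [6] are
$$
\frac1s+\frac1{s+1}+\frac1{s+2}\qquad\text{and}\qquad\frac{2s^2+3.5s+2}{s^3+3s^2+2s}.
$$
Both are passive. The first satisfies (2). The second has nonreal zeros, so $k$ is a damped sinusoid. Its dynamics fail to merge on some parallel-link network.

## VII. Networks and Matroids Under Periodic Demand

A *network* is an acyclic directed multigraph in which every arc lies on a route from a fixed origin to a fixed destination. Its strategies are the routes. The blocks of the underlying undirected graph are connected in series. Borrowing the name from [11], we call a block *nearly parallel* if each of its arcs lies on exactly one of its routes or misses at most one.

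For a matroid, the strategies are the bases. It is *Rayleigh* [18] if $Q_{ij}(y)\le0$ for all $i\ne j$ and all $y$.

**Theorem 4.**
1. A network has $\kappa\le1$ if and only if all its blocks are nearly parallel.
2. A matroid has $\kappa\le1$ if and only if it is Rayleigh.
3. For every other network or matroid, and every $g$ satisfying Assumption 1, there is a chaotic environment $\ell_i(t,\xi)=\hat\ell_i(\rho(t)\xi)$. Here the latencies $\hat\ell_i$ are fixed, positive, and increasing, and the demand $\rho>0$ is periodic and piecewise constant.

*Proof. 1) Networks.* The polytope is a product over blocks, so consider one block with $n\ge2$ routes. If it is nearly parallel, reduction and flips turn $B$ into a set of distinct rows of $I_n$. Then $Q$ is a principal submatrix of $\nabla\sigma$, and $\kappa\le1$.

Conversely, we show that the block is nearly parallel whenever all reduced edge directions have at most two nonzero entries. Every other block then has a factor of type (a).

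Before reduction, $P$ is the set of nonnegative unit flows and $\mathcal T$ is the space of circulations. Any two arcs lie on a common undirected cycle, whose circulation has minimal support. So $\mathcal T$ does not split along a partition of the arcs, and $G$ is connected by Lemma 1.

After reduction, $\mathcal T$ contains a vector $e_i\pm e_j$ for each edge of $G$. Hence $\mathcal T^\perp$ is zero or is spanned by a vector of signs. Moreover, $P$ is the intersection of its affine hull with the unit cube. Therefore $P$ is a segment or, after flips, has the form $\{\xi\in[0,1]^m:\sum_i\xi_i=r\}$ with $r$ an integer. All its two-dimensional faces are triangles.

Suppose some node had two paths from the origin and two paths to the destination. The routes through it would form a face that is a product of two polytopes of positive dimension, and this face would have a parallelogram face. So no such node exists.

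On any route, take the last node that is reachable from the origin in only one way. The next arc of the route belongs to no other route. Thus every route has a private arc, $P$ is a simplex, and any two routes are adjacent.

Finally, suppose an arc lies on at least two routes and misses at least two. Choose one route of each kind. This arc and their two private arcs remain distinct after reduction, and all three occur in one edge direction. This is a contradiction.

*2) Matroids.* The edge directions of a matroid base polytope have the form $e_i-e_j$ [19]. So two nonconstant rows cannot be equal. If they are complementary, they form a factor with two strategies, which is Rayleigh and has $\kappa=0$.

Every other nonconstant factor is already reduced and satisfies $Q\mathbf 1=0$. Hence $\sum_{j\ne i}|Q_{ij}|\ge Q_{ii}$, with equality exactly when $Q_{ij}\le0$ for all $j\ne i$. This proves 2), and shows that a non-Rayleigh matroid has a factor of type (b).

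*3) Demand.* Theorem 2 gives a chaotic environment that switches through finitely many profiles $\ell^1,\ell^2,\dots$. Lift it to the original resources, omitting any that are never used. The constructed solutions stay in a compact set modulo $\mathcal T^\perp$, so all their loads exceed some $\delta>0$.

There is a vector $\pi\in\mathcal T^\perp$ with positive entries. For a matroid, take $\pi=\mathbf 1$. For a network, number the nodes in topological order and let $\pi_i$ be the increase along arc $i$.

During stage $r$, set the demand to $\rho_r=(2/\delta)^r$. On the disjoint intervals $[\delta\rho_r,\rho_r]$, define
$$
\hat\ell_i(\xi)=\ell_i^r(\xi/\rho_r)+K_r\pi_i.
$$
If $K_1$ and the differences $K_{r+1}-K_r$ are large enough, linear interpolation extends $\hat\ell_i$ to a positive function with slopes bounded away from zero. Since $\pi\in\mathcal T^\perp$, the constructed solutions are unchanged. ∎

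**Example 2.** Every block with at most three routes is nearly parallel. Under (2), the dynamics therefore merge on the Wheatstone network of [6, Example 2] in every environment. In contrast, consider the network with one arc $O\to A$, two arcs $A\to D$, and two arcs $O\to D$. The arc $O\to A$ lies on two of its four routes, so this five-arc network admits chaos even under standard RD.

**Example 3.** Graphic matroids are Rayleigh, while the binary matroid $S_8$ is not [18]. Under (2), spanning-tree congestion games therefore entrain on every connected graph. The eight-resource game on $S_8$ admits chaos.

## VIII. Conclusion

Under the filter condition (2), higher-order RD forgets its initial condition in every congestion environment exactly when the influence number is at most one. For filters with an integrator, condition (2) cannot be weakened. For networks and matroids, the criterion separates guaranteed entrainment from the possibility of chaos under periodic demand.

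The counterexamples use designed latencies and may have small amplitude, and the chaotic sets are not shown to attract. It remains open which structures are safe within a prescribed latency family, such as polynomials of fixed degree.
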